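# Dynamic Pricing with Regression Oracles: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Neural Dynamic Pricing: Provable and Practical Efficiency* bounds the regret of the contextual pricing algorithm `DP-IGW` by $\tilde{\mathcal O}(T^{2/3}R(T)^{1/3})$, where $R$ is the regret bound of a regression oracle. Existing analyses of its sampling rule compete with a smoothed price, transfer the prediction error from that benchmark to the prices actually posted, and tune a smoothing bandwidth. We give a self-contained proof that takes none of these steps. By Markov's inequality, few prices can earn noticeably more than the best predicted revenue. By the Lipschitz condition, no price can then earn much more. The proof covers the unmodified algorithm, adversarial contexts and both oracle losses. It has explicit constants and no logarithmic factors, and it also applies to discontinuous nonincreasing demand.

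## 1 Introduction

In contextual dynamic pricing, a seller sees a description of each sale, posts a price, and learns only whether the customer bought. The paper *Neural Dynamic Pricing: Provable and Practical Efficiency*, cited below as [NDP], reduces this problem to online regression. Its algorithm, `DP-IGW`, predicts the purchase probability with an oracle and randomizes the price by inverse gap weighting (IGW). Its main result, Theorem 5.3, gives regret of order $T^{2/3}R(T)^{1/3}$ whenever demand is realizable and Lipschitz in the price.

The proof in [NDP] follows Zhu & Mineiro (2022). It replaces the optimal price by the best distribution with density at most $1/h$. It then bounds a decision-estimation coefficient through a $\chi^2$ change of measure, pays for the smoothing, and optimizes $h$ in each epoch. Neither the algorithm nor the theorem mentions $h$, which suggests a question.

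> **Question**: *Can `DP-IGW` be compared with the optimal price directly, with no intermediate benchmark?*

It can. Let $\gamma$ be the exploration parameter, and let $v$ be the best predicted revenue plus $1/\gamma$. At a price whose true revenue exceeds $v$, the sampling density times the squared prediction error is at least $1/\gamma^2$. The set of such prices is therefore short unless the oracle errs substantially. But a Lipschitz revenue curve cannot rise far above $v$ on a short set.

This note makes two contributions.

- We prove the main theorem of [NDP] from this observation (Lemma A.1), the standard conversion of oracle regret into squared error (Lemma A.2), and a geometric sum. No result about bandits or pricing is invoked.
- The proof uses only one side of the Lipschitz condition. The same guarantee therefore holds for every nonincreasing demand curve, continuous or not.

## 2 Related Works

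**Contextual Dynamic Pricing.** The setting, the algorithm and the regret rate studied here are those of [NDP]. It is classical that lowering a price slightly loses little revenue under monotone demand. This fact underlies the discretization of Kleinberg & Leighton (2003), and Dütting et al. (2023) study it as one-sided Lipschitz continuity. Xu & Wang (2026) treat non-Lipschitz demand under linear valuations.

**Contextual Bandits.** IGW is due to Abe & Long (1999). Foster & Rakhlin (2020) combined it with general regression oracles, and we keep their plan of charging each round's regret to that round's squared error. Our way of writing the density, as a multiple of $1/(v-\text{prediction})$, is the familiar log-barrier form of IGW (Foster et al., 2020).

The shortest analysis of IGW that we know is Proposition 4.3 of Foster & Rakhlin (2023), for finitely many actions. It splits the regret into an exploration cost, an on-policy error and an error at the optimum, and bounds the last by a weighted AM–GM inequality. We keep this split and treat its first two terms in the usual way. Applying that proposition on a grid handles Lipschitz rewards (Foster et al., 2021, Proposition 6.4), but for a different algorithm, one that plays only grid points.

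The continuous sampling rule of `DP-IGW` comes from Zhu & Mineiro (2022), who build on the smoothed benchmarks of Krishnamurthy et al. (2020). Later work retains the smoothed benchmark (Rucker et al., 2023; Qin & Zhang, 2026). The closest argument to ours is that of Yin, Qin & Zhang (2026, Section 4.2), who carry the three-term split to continuous actions to obtain first-order bounds. They control the third term by an off-policy evaluation inequality for comparators of density at most $1/h$. To reach the pricing theorem by that route, one must still bound the smoothing bias and tune $h$.

Measures of level sets appear in quantile regret (Chaudhuri & Kalyanakrishnan, 2018) and in instance-dependent bounds for Lipschitz bandits (Potfer & Perchet, 2026). The step we have not seen elsewhere is to take the level from the *prediction* and bound the measure of its superlevel set by the oracle's error.

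## 3 Preliminaries

**Problem Setting.** An oblivious adversary fixes contexts $x_1,x_2,\ldots\in\mathcal X$. In round $t$ the seller sees $x_t$, posts $p_t\in[0,1]$, and receives $y_t\in\{0,1\}$. Given everything that precedes it, $y_t$ has mean $f^\star(x_t,p_t)$, for an unknown $f^\star:\mathcal X\times[0,1]\to[0,1]$. With the revenue curve $r_t(p)=pf^\star(x_t,p)$, the regret is

$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big(\sup_{q\in[0,1]}r_t(q)-r_t(p_t)\Big).$$

**Regression Oracle.** From the first $t-1$ observations, an oracle produces a predictor $\hat f_t:\mathcal X\times[0,1]\to[0,1]$. It competes with a class $\mathcal F$ under either the square loss or the logarithmic loss:

$$\ell_t(f)=(f(x_t,p_t)-y_t)^2\qquad\text{or}\qquad \ell_t(f)=-y_t\log f(x_t,p_t)-(1-y_t)\log(1-f(x_t,p_t)).$$

**Assumption 3.1.** *There is a known, positive, nondecreasing function $R$ such that, for every $n$ and every possibly adaptive data sequence,*

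$$\mathbb E\Big[\sum_{t=1}^n\ell_t(\hat f_t)-\inf_{f\in\mathcal F}\sum_{t=1}^n\ell_t(f)\Big]\le R(n).$$

In [NDP], $R$ is written $\mathrm{Regret}_R$, and its monotonicity is used implicitly when summing over epochs.

## 4 Algorithm

**Inverse Gap Weighting.** Let $\mu$ be Lebesgue measure on $[0,1]$. Given $\gamma>0$ and a predicted revenue curve $\hat r$ with maximizer $\hat p$, define

$$m(p)=\frac{1}{1+\gamma(\hat r(\hat p)-\hat r(p))}\in(0,1].\tag{1}$$

The distribution $\mathrm{IGW}_\gamma(\hat r)$ consists of the measure $m\,d\mu$ and an atom at $\hat p$ carrying the remaining mass. As the algorithm requires, all functions are measurable and $\hat p$ exists and is chosen measurably.

**Exploration Schedule.** Epoch $k\ge1$ consists of the $\tau_k=2^k$ rounds from $\tau_k-1$ to $T_k=2\tau_k-2$. The oracle is never restarted.

---

**Algorithm 1** `DP-IGW` [NDP], with parameter $\gamma_0>0$

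In each round $t$ of epoch $k$, with $\gamma_k=\gamma_0\,(\tau_k/R(T_k))^{1/3}$:

1. Read $x_t$ and form $\hat r_t(p)=p\hat f_t(x_t,p)$.
2. Post $p_t\sim\mathrm{IGW}_{\gamma_k}(\hat r_t)$.
3. Pass $(x_t,p_t,y_t)$ to the oracle.

---

## 5 Theoretical Analysis

### 5.1 Regret Upper Bound

We number the assumptions and the theorem as in [NDP].

**Assumption 5.1.** *The class $\mathcal F$ contains $f^\star$.*

**Assumption 5.2.** *For each $x\in\mathcal X$, the map $p\mapsto f^\star(x,p)$ is $L$-Lipschitz.*

**Theorem 5.3.** *Let Assumptions 3.1, 5.1 and 5.2 hold, and run Algorithm 1 with $\gamma_0=c\,(L+1)^{-1/3}$ for any $c>0$. For $T\ge1$, let $\bar T\le 2T$ be the last round of the epoch containing $T$. Then*

$$\mathrm{Regret}(T)\le 5\Big(\frac3c+c^2\Big)(L+1)^{1/3}\,T^{2/3}\,R(\bar T)^{1/3}.$$

The complete proof is in Appendix A.

**Discussion on Theorem 5.3.** The proof in [NDP] takes $T$ to be the end of an epoch. Then $\bar T=T$, and our bound is $\mathcal O(T^{2/3}R(T)^{1/3})$, with the same factor $(L+1)^{1/3}$ as in that proof.

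The bound $\tilde{\mathcal O}(T^{2/3}R(T)^{1/3})$ follows at every horizon once $R(2T)=\tilde{\mathcal O}(R(T))$. This includes all constant, polylogarithmic and polynomial oracle rates. For unrestricted $R$, no proof can replace $\bar T$ by $T$ in the middle of an epoch, because the algorithm itself is tuned to $R(\bar T)$. Appendix B gives a counterexample.

**Remark.** We use Assumption 5.2 only through the inequality

$$f^\star(x,q)-f^\star(x,p)\le L(q-p)\qquad(p\le q).\tag{2}$$

Every nonincreasing demand curve satisfies (2) with $L=0$, even if it has jumps. For such demand, Assumptions 3.1 and 5.1 and the choice $\gamma_0=1$ give $\mathrm{Regret}(T)\le20\,T^{2/3}R(\bar T)^{1/3}$.

### 5.2 Comparison with Earlier Proofs

The conversion of oracle regret into squared error and the sum over epochs are common to our proof and that of [NDP]. The saving lies in the analysis of a single round. The middle column below describes the shortest route to the theorem that we can assemble from the works in Section 2.

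| Step | [NDP] | Three-term split with smoothing | This note |
|---|---|---|---|
| Benchmark | Best $h$-smooth distribution | An $h$-smooth distribution | The optimal price |
| Error at the benchmark | $\chi^2$ lemma, then a bound on the decision-estimation coefficient | Change of measure by weighted AM–GM | Markov's inequality |
| Use of the Lipschitz condition | Smoothing bias | Smoothing bias | A level set contains an interval |
| Extra parameter to tune | $h\in(0,1]$ in each epoch | $h\in(0,1]$ in each epoch | None |

The smoothing arguments also bound smooth regret on arbitrary action spaces. The pricing theorem does not need that intermediate result, and we do not prove it.

## A Proof of Theorem 5.3

The first lemma treats a single round.

**Lemma A.1.** *Let $r,\hat r:[0,1]\to[0,1]$ and $\Lambda\ge1$. Suppose that $r(0)=0$ and that $r(q)-r(p)\le\Lambda(q-p)$ whenever $p\le q$. Put $P=\mathrm{IGW}_\gamma(\hat r)$ and $\varepsilon=(\mathbb E_P[(r-\hat r)^2])^{1/2}$. Then*

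$$\sup r-\mathbb E_P[r]\le\frac3\gamma+\Lambda\gamma^2\varepsilon^2.$$

*Proof.* We may assume $\varepsilon\le1/\gamma$, since otherwise the right side exceeds $1$. Set

$$v=\hat r(\hat p)+1/\gamma,\qquad S=\{p\in[0,1]:r(p)>v\}.$$

Definition (1) says that $m\cdot(v-\hat r)=1/\gamma$ at every price.

*The set $S$ is short.* On $S$ we have $r-\hat r>v-\hat r\ge1/\gamma$, so $m\cdot(r-\hat r)^2\ge1/\gamma^2$. Integrating over $S$ gives

$$\mu(S)\le\gamma^2\varepsilon^2.$$

*No price earns much more than $v$.* Suppose $r(q)=v+\Lambda d$ with $d>0$. Then $d<q$, because $r(q)\le\Lambda q$ and $v>0$. Every $p\in(q-d,q]$ satisfies $r(p)\ge r(q)-\Lambda(q-p)>v$, so $d\le\mu(S)$. Hence

$$\sup r-v\le\Lambda\mu(S)\le\Lambda\gamma^2\varepsilon^2.\tag{3}$$

*The seller earns nearly $v$.* The density contributes exactly $1/\gamma$ to $\mathbb E_P[v-\hat r]$, and the atom contributes at most $1/\gamma$. Hence

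$$v-\mathbb E_P[r]=\mathbb E_P[v-\hat r]+\mathbb E_P[\hat r-r]\le\frac2\gamma+\varepsilon\le\frac3\gamma.\tag{4}$$

Adding (3) and (4) proves the lemma. $\square$

The second lemma is standard (Foster & Rakhlin, 2020; [NDP], Lemma A.6). We prove it so that the argument relies on no outside result.

**Lemma A.2.** *Let $e_t=\hat f_t(x_t,p_t)-f^\star(x_t,p_t)$. Under Assumptions 3.1 and 5.1, for either loss, $\sum_{t\le n}\mathbb E[e_t^2]\le R(n)$.*

*Proof.* Condition on everything preceding $y_t$, and write $a=f^\star(x_t,p_t)$ and $b=\hat f_t(x_t,p_t)$. For the square loss, $\ell_t(\hat f_t)-\ell_t(f^\star)$ has conditional mean $(b-a)^2$. For the logarithmic loss, its conditional mean is

$$a\log\frac ab+(1-a)\log\frac{1-a}{1-b}=\int_a^b\frac{u-a}{u(1-u)}\,du\ge2(b-a)^2,$$

since $u(1-u)\le1/4$. Here $0\log0=0$, and the value $+\infty$ is allowed. Sum over $t$, take expectations, and apply Assumption 3.1 with $f^\star\in\mathcal F$. $\square$

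**Proof of Theorem 5.3.** Let $\Lambda=L+1$. We have $r_t(0)=0$, and for $p\le q$, inequality (2) gives

$$r_t(q)-r_t(p)=(q-p)f^\star(x_t,q)+p\big(f^\star(x_t,q)-f^\star(x_t,p)\big)\le\Lambda(q-p).$$

So Lemma A.1 applies in each round, conditionally on everything preceding $p_t$. Since $|r_t(p_t)-\hat r_t(p_t)|\le|e_t|$, a round $t$ of epoch $k$ has expected regret at most $3/\gamma_k+\Lambda\gamma_k^2\,\mathbb E[e_t^2]$. By Lemma A.2, epoch $k$, whether complete or not, contributes at most

$$\frac{3\tau_k}{\gamma_k}+\Lambda\gamma_k^2R(T_k)=\Big(\frac3c+c^2\Big)\Lambda^{1/3}\,\tau_k^{2/3}\,R(T_k)^{1/3}.$$

Let $K$ be the epoch containing $T$. Then $R(T_k)\le R(\bar T)$ for $k\le K$, and $\tau_K\le2T$. The theorem follows from

$$\sum_{k\le K}\tau_k^{2/3}\le\frac{(2T)^{2/3}}{1-2^{-2/3}}\le5\,T^{2/3}.\qquad\square$$

## B The Conventions on $R$ and $T$

This appendix is not part of the proof. It shows that the two conventions inherited from the proof in [NDP], evaluating $R$ at the end of an epoch and taking it nondecreasing, cannot simply be dropped.

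Take $f^\star\equiv1$, $\mathcal F=\{f^\star\}$, and the oracle that always returns $f^\star$. Every positive function $R$ bounds this oracle's regret. If $R(T_k)=T_k$, then $\gamma_k\le\gamma_0$, so each round of epoch $k$ has expected regret

$$\int_0^1\frac{u}{1+\gamma_ku}\,du\ge\frac1{2(1+\gamma_0)}.$$

**Horizons inside an epoch.** Let $n_0=1$, choose epoch ends $n_1,n_2,\ldots$ with $n_j>n_{j-1}^2$, and put $R(t)=\max\{n_j:n_j\le t\}$. This function is nondecreasing. At $T=n_j-1$, the seller has played $n_j/2$ rounds of the epoch ending at $n_j$, so $\mathrm{Regret}(T)\ge T/(4(1+\gamma_0))$. However, $R(T)=n_{j-1}\le\sqrt T$, so $T^{2/3}R(T)^{1/3}\le T^{5/6}$.

**Nonmonotone bounds.** Let $R(T_k)=T_k$ for odd $k$ and $R(T_k)=1$ for even $k$. At $T=T_k$ with $k$ even, the preceding epoch has at least $T/4$ rounds, so $\mathrm{Regret}(T)\ge T/(8(1+\gamma_0))$. However, $T^{2/3}R(T)^{1/3}=T^{2/3}$.
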